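# THE CRITICAL EXPONENT OF FREELY ORDERED AND ALMOST CYCLIC RELAXATION METHODS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Relaxation methods converge under very weak conditions on the order in which the unknowns are treated [14], [17]. For his modified relaxation method, Křížek [11] proved convergence for free orders, without a rate. He also proved geometric convergence for $s$-almost cyclic orders, in which any $s$ consecutive steps treat every unknown. This paper asks how much the freedom of order costs.

For cyclic Gauss–Seidel iteration with a fixed condition number, the worst-case number of sweeps grows only polylogarithmically with the dimension [15], [3]. When unknowns may be repeated, the usual telescoping argument (cf. [12], [1], [6]) halves the error in $O(s^2)$ steps. Estimates valid for unrestricted products of projections depend on the family of subspaces or on its size [4], [9]. In Hilbert space, almost cyclic products of finitely many projections converge [16], while unrestricted products need not [10].

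We consider smooth strongly convex functions of condition number at most $\kappa>1$, and processes with a uniform sufficient decrease in each step. One number $\Theta(\kappa)\in(0,1)$, defined by an inequality for functions of one real variable, governs both kinds of order.

* For $s$-almost cyclic orders, the worst-case number of steps needed to halve the error in the function value is $s^{1+\Theta(\kappa)+o(1)}$ as $s\to\infty$. Here $\kappa$ is fixed and the dimension is unrestricted. The upper bound holds for nonlinear problems, arbitrary blocks and matrix relaxation factors. The lower bound holds already for the point Gauss–Seidel method (Theorem 6.1).
* Suppose that the $j$-th complete round of a free order has about $j^\gamma$ steps. If $\gamma\Theta(\kappa)<1$, the process converges in every space $L^2$. If $\gamma\Theta(\kappa)>1$, convergence can fail in a non-atomic space $L^2$ (Theorem 5.1).
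* We have $\Theta(\kappa)=1-4/(\pi\sqrt\kappa)+O(\kappa^{-3/2})$ as $\kappa\to\infty$, and $\Theta(\kappa)\sim(\kappa-1)/\pi$ as $\kappa\to1$ (Theorem 3.1).

We do not obtain a closed formula for $\Theta(\kappa)$. A conjecture is stated in Remark 3.1.

The use of a quadratic form in the time variable follows the method of integral quadratic constraints [13]. Constructing a bad problem from a prescribed trajectory is familiar from performance estimation [7].

## 2. NOTATIONS AND DEFINITIONS

Let $Z$ be a $\sigma$-finite measure space and $H=L^2(Z)$ the real Hilbert space over it. The choice $Z=\{1,\dots,n\}$ gives $\mathbf E^n$. For a measurable set $g\subset Z$, let $x[g]$ be the product of $x$ and the indicator of $g$.

Fix $\kappa>1$ and put $q=(\kappa-1)/(\kappa+1)$. Let $\mathcal F_\kappa$ be the class of differentiable functions $f:H\to\mathbf R$ whose gradient $r$ satisfies

$$\|(x-r(x))-(x'-r(x'))\|\le q\|x-x'\|. \tag{2.1}$$

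Every $\mu$-strongly convex function with an $L$-Lipschitz gradient, $L/\mu\le\kappa$, belongs to $\mathcal F_\kappa$ after multiplication by $2/(L+\mu)$. If $f\in\mathcal F_\kappa$, then $r$ is $2$-Lipschitz, $f$ has a unique point of minimum $\hat x$, and

$$\frac{1-q}2\|x-\hat x\|^2\le f(x)-f(\hat x)\le\frac{\|r(x)\|^2}{2(1-q)}. \tag{2.2}$$

A *relaxation process* is a sequence $\{x_k,g_k\}$ such that $c_k=x_k-x_{k+1}$ vanishes outside $g_k$. It is *$\beta$-monotone*, where $\beta>0$, if for all $k$

$$f(x_k)-f(x_{k+1})\ge\beta\left(\|r(x_k)[g_k]\|^2+\|c_k\|^2\right). \tag{2.3}$$

The process is *exact* if $x_{k+1}$ minimizes $f$ on $x_k+L^2(g_k)$. In that case (2.3) holds with $\beta=(1-q)/10$. The *point Gauss–Seidel method* is the exact process for a quadratic function on $\mathbf E^n$ with one-element sets $g_k$. The modified relaxation method satisfies (2.3) under the hypotheses of [11, Lemma 3.3], provided that the numbers $\beta_k$ of that lemma have a positive lower bound.

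A *round of length $s$* consists of $s$ consecutive steps whose sets $g_k$ cover $Z$.

For a function $y$ of a real variable, write $\delta y=y(t')-y(t)$ and $\hat y(\omega)=\int y(t)e^{-i\omega t}dt$. For $-1<\theta<1$ put

$$\|y\|_\theta^2=b_\theta\iint_{t<t'}\frac{|\delta y|^2}{(t'-t)^{2+\theta}}\,dt\,dt'=\frac1{2\pi}\int|\omega|^{1+\theta}|\hat y(\omega)|^2d\omega. \tag{2.4}$$

The second equality determines the constant $b_\theta$. If $\theta>0$ and $y$ is Lipschitz and constant near each of $\pm\infty$, it remains true with $|\hat y|=|\widehat{y'}|/|\omega|$. We use (2.4) also for functions with values in $H$.

A pair $(y,z)$ of real functions from $C_c^\infty(\mathbf R)$ is *admissible* if $y\ne0$ and the supports of $y'$ and $z$ are disjoint. Here $y$ models one unknown and $z$ its residual: the unknown moves only while the residual vanishes. For $0<\theta<1$ define

$$\sigma(\theta)=\inf_{(y,z)\text{ admissible}}\frac{\|y-z\|_\theta}{\|y\|_\theta}.$$

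The *critical exponent* is

$$\Theta(\kappa)=\inf\{\theta\in(0,1):\sigma(\theta)>q\}. \tag{2.5}$$

The letters $C,c$ denote positive constants independent of the lengths of rounds.

## 3. THE CRITICAL EXPONENT

**Lemma 3.1.** *Let $0<\theta<1$. Let $y,z$ be Lipschitz functions, constant near each of $\pm\infty$, with $zy'=0$ almost everywhere. Then $\|y-z\|_\theta\ge\sigma(\theta)\|y\|_\theta$.*

Proof. Replace $y,z$ by $y(R-|t|),z(R-|t|)$. By the Riemann–Lebesgue lemma, both squared seminorms are doubled in the limit $R\to\infty$. We may therefore assume that $y$ and $z$ each have equal values at $\pm\infty$. Subtracting a constant, we may assume that $y$ has compact support.

Let $\chi\in C_c^\infty$ equal $1$ near $0$. For large $R$, replacing $z$ by $z(t)\chi(t/R)$ changes it by $O(R^{-\theta/2})$ in the seminorm. So we may assume that $z$ has compact support too.

The functions $\operatorname{sign}z\cdot(|z|-\varepsilon)_+$ tend to $z$ in $H^1$. Their supports are compact subsets of $\{z\ne0\}$, where $y$ is locally constant. Mollification now gives admissible pairs, unless $y=0$, in which case there is nothing to prove. ∎

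**Lemma 3.2.** *Let $0<\theta<1$, $\varphi=\pi\theta/2$ and*

$$\varrho=\left(1+\theta-\frac{\sin\pi\theta}{\pi\theta(1-\theta)}\right)^{1/2}.$$

*Then*

(a) $\sigma(\theta)\le\sin\varphi$,

(b) $\sigma(\theta)^2\ge1-\cot^2\varphi$,

(c) $\sigma(\theta)\ge\sin\varphi\,/\,(\varrho+\sqrt{1+\varrho^2})$.

Proof. (a) This is a computation of the angle between past and future in the sense of Helson and Szegő [5]. Take

$$y(t)=t_+^\gamma e^{-t},\qquad z(t)=-\cos\varphi\cdot y(-t),\qquad\gamma>\theta/2.$$

By translation, mollification and cutting off, this pair is a limit of admissible pairs in $\|\cdot\|_\theta$. Since $\hat y=\Gamma(1+\gamma)(1+i\omega)^{-1-\gamma}$, we have

$$\frac{|\hat y-\hat z|^2}{|\hat y|^2}=1+\cos^2\varphi+2\cos\varphi\cos\big(2(1+\gamma)\arctan\omega\big).$$

As $\gamma\downarrow\theta/2$, the mass of the normalized measure $|\omega|^{1+\theta}|\hat y|^2d\omega$ escapes to infinity. Hence $\|y-z\|_\theta^2/\|y\|_\theta^2\to\sin^2\varphi$.

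(b) We use a device similar to Kato's inequality [8]. Put $J(t)=|t|^{-2-\theta}$ and

$$[v,w]=\iint_{t<t'}\delta v\,\delta w\,J(t'-t)\,dt\,dt'.$$

Let $(y,z)$ be admissible. Then $[y,z]=\iint z(\tau)(y(\tau)-y(t))J(t-\tau)\,dt\,d\tau$, and so

$$|[y,z]|\le I:=\iint|z(\tau)|\,|y(t)-y(\tau)|\,J(t-\tau)\,dt\,d\tau. \tag{3.1}$$

For $\tau\in\operatorname{supp}z$ put

$$y_\tau(t)=\operatorname{sign}(t-\tau)\,|y(t)-y(\tau)|,\qquad k_\varepsilon(t)=-\frac{\operatorname{sign}t}{\pi\max(|t|,\varepsilon)}.$$

For $t<t'$, both different from $\tau$, and $k=k_\varepsilon(\cdot-\tau)$, we have

$$\delta y_\tau\,\delta k\le|\delta y|\,\delta k. \tag{3.2}$$

Indeed, if $t,t'$ lie on the same side of $\tau$, then $\delta k\ge0$ and $\delta y_\tau\le|\delta y|$. If they lie on opposite sides, then $\delta k<0$ and $\delta y_\tau\ge|\delta y|$.

Multiply (3.2) by $|z(\tau)|J(t'-t)$ and integrate. The integrals converge absolutely, because $y$ is constant in a neighbourhood of $\tau$ of fixed size. By Schwarz's inequality,

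$$\int|z(\tau)|\,[y_\tau,k_\varepsilon(\cdot-\tau)]\,d\tau\le[y,y]^{1/2}\,\big[k_\varepsilon*|z|,\,k_\varepsilon*|z|\big]^{1/2}. \tag{3.3}$$

Let $\varepsilon\to0$. The functions $\hat k_\varepsilon(\omega)=\hat k_1(\varepsilon\omega)$ are uniformly bounded and tend to $i\operatorname{sign}\omega$. So the last factor in (3.3) tends to $[|z|,|z|]^{1/2}\le[z,z]^{1/2}$.

On the left, $[y_\tau,k_\varepsilon(\cdot-\tau)]=\int y_\tau(t)\,\Lambda k_\varepsilon(t-\tau)\,dt$, where

$$\Lambda k(t)=\text{p.v.}\int(k(t)-k(t'))J(t-t')\,dt'.$$

The symbol of $\Lambda$ is a multiple of $|\omega|^{1+\theta}$, and its kernel away from $0$ is $-J$. Away from $0$, the inverse Fourier transforms of $|\omega|^{1+\theta}$ and $i\operatorname{sign}\omega\,|\omega|^{1+\theta}$ are

$$-\pi^{-1}\Gamma(2+\theta)\cos\varphi\,J(t)\quad\text{and}\quad\pi^{-1}\Gamma(2+\theta)\sin\varphi\,\operatorname{sign}t\,J(t).$$

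Thus $k_0=\text{p.v.}(-1/\pi t)$ satisfies $\Lambda k_0(t)=\tan\varphi\,\operatorname{sign}t\,J(t)$ for $t\ne0$. The difference $k_\varepsilon-k_0$ is odd, supported in $[-\varepsilon,\varepsilon]$ and bounded by $1/|t|$. Hence

$$\Lambda k_\varepsilon(t)=\big(\tan\varphi\,\operatorname{sign}t+O(\varepsilon/|t|)\big)J(t)\quad\text{for }|t|>2\varepsilon.$$

The left side of (3.3) therefore tends to $I\tan\varphi$. With (3.1) this gives $|[y,z]|\le\cot\varphi\,[y,y]^{1/2}[z,z]^{1/2}$, which implies (b).

(c) Let $(y,z)$ be admissible. Put $a=1-\theta$ and

$$h(t)=\frac1{\Gamma(a)}\int_0^\infty y'(t-v)v^{a-1}dv.$$

Then $\hat h=(i\omega)^\theta\hat y$, so that $\|h\|_{-\theta}=\|y\|_\theta$ and $\int hy'=\sin\varphi\,\|y\|_\theta^2$.

Cover $\operatorname{supp}z$ by finitely many disjoint bounded open intervals $G$ on which $y'=0$, and let $t_G$ be the right end of $G$. Let $w=h(t_G)$ on each $G$ and $w=h$ elsewhere. Since $\int wz'=0$,

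$$\sin\varphi\,\|y\|_\theta^2=\int w\,(y-z)'\le\|w\|_{-\theta}\|y-z\|_\theta. \tag{3.4}$$

It remains to compare $w$ with $h$. Put $N(v)=v^{-1-a}$ and

$$Du(t)=\int_0^\infty(u(t)-u(t-v))N(v)\,dv,\qquad B(u)=\iint_{t<t'}(\delta u)^2N(t'-t)\,dt\,dt'=2\int u\,Du.$$

The form $B$ is a multiple of $\|\cdot\|_{-\theta}^2$. The function $Dh$ is a multiple of $y'$, so it vanishes on every $G$. With $e=h-w$ we obtain

$$B(w)-B(h)=-2\int w\,De=2\sum_G\int_Ge(t)\int_{t_G}^\infty(w(t')-w(t))N(t'-t)\,dt'\,dt. \tag{3.5}$$

We claim that

$$\frac1a\int_Ge(t)^2(t_G-t)^{-a}dt\le\varrho^2B_G,\qquad B_G:=\int_G\int_{-\infty}^{t'}(\delta h)^2N(t'-t)\,dt\,dt'. \tag{3.6}$$

Since $\sum B_G\le B(h)$, Schwarz's inequality in (3.5) then gives $B(w)\le B(h)+2\varrho\sqrt{B(h)B(w)}$. Together with (3.4), this proves (c).

To prove (3.6) we may take $G=(0,1)$. For $0<t\le1$ consider the probability densities

$$P_t(v)=\frac{\sin\pi a}\pi\,\frac{t^a}{v^a(t+v)},\qquad v>0,$$

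which are the overshoot laws of a stable subordinator [2]. Euler's beta integral gives

$$\int_0^u(u-v)^{a-1}P_t(v)\,dv=(t+u)^{a-1},\qquad\int_0^1P_t(v)(1-t)^{-a}dt=v^{-a}-(1+v)^{-a}.$$

By the first identity, $h(t)$ is the mean of $h(-v)$ under $P_t$. Let $V_t$ be the corresponding variance, and put $h_1=h-h(1)$. As $Dh=0$ on $G$, we may replace $(\delta h)^2$ in $B_G$ by $h_1(t)^2-h_1(t')^2$. Integrating and using the second identity, we get

$$aB_G=\int_0^\infty h_1(-v)^2\big(v^{-a}-(1+v)^{-a}\big)dv-\int_0^1h_1(t)^2(1-t)^{-a}dt=\int_0^1V_t(1-t)^{-a}dt.$$

Since $P_t\ge t^aP_1$, we have $V_t\ge t^aV_1$. Hence $aB_G\ge bV_1$, where $b=\pi a/\sin\pi a$. On the other hand, Schwarz's inequality gives

$$e(t)^2\le V_1\left(\int\frac{P_t^2}{P_1}\,dv-1\right)=V_1\left(at^{a-1}+\theta t^a-1\right).$$

Therefore $\int_0^1e^2(1-t)^{-a}dt\le V_1\big(b(1+\theta)-1/\theta\big)=\varrho^2bV_1$, which proves (3.6). ∎

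**Lemma 3.3.** *The function $\sigma$ is strictly increasing on $(0,1)$.*

Proof. Let $\theta<\theta'$. Write $Sy$ for the function equal to $y$ on $[0,1]$, to $y(0)$ on the left and to $y(1)$ on the right. Fix $\psi\in C_c^\infty(1,\infty)$ with $\psi\ge0$ and $\|\psi\|_\theta=1$. Put

$$N_0(y)=\|Sy\|_\theta^2,\qquad N_1(y)=|\langle Sy,\psi\rangle_\theta|^2\le N_0(y).$$

Let $(y,z)$ be admissible and $u=y-z$. Apply Lemma 3.1 to $(Sy,Sz+\lambda\psi)$ and minimize over $\lambda$. This gives

$$\sigma(\theta)^2N_0(y)\le N_0(u)-N_1(u).$$

Use this inequality for the pair $y(\tau+\ell t),z(\tau+\ell t)$, and integrate with respect to $\ell^{-2-\theta'}d\tau\,d\ell$ over $\mathbf R\times(0,\infty)$. Plancherel's theorem in $\tau$ yields

$$\sigma(\theta)^2I_0\|y\|_{\theta'}^2\le(I_0-I_1)\|u\|_{\theta'}^2,\qquad I_j=\int_0^\infty N_j(e^{i\nu t})\,\nu^{-2-\theta'}d\nu.$$

These integrals are finite, since $N_0(e^{i\nu t})\le C\min(\nu^2,\nu^{1+\theta})$. Moreover $I_1>0$, since $\nu^{-2}N_1(e^{i\nu t})\to N_1(t)>0$ as $\nu\to0$. Thus $\sigma(\theta)^2\le(1-I_1/I_0)\sigma(\theta')^2$, and $\sigma>0$ by Lemma 3.2 (c). ∎

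**Theorem 3.1.** *For every $\kappa>1$ we have $\sigma(\theta)<q$ for $0<\theta<\Theta(\kappa)$ and $\sigma(\theta)>q$ for $\Theta(\kappa)<\theta<1$. Further,*

$$1-\frac2\pi\arcsin\frac{2\sqrt\kappa}{\kappa+1}\le\Theta(\kappa)\le1-\frac2\pi\arctan\frac{2\sqrt\kappa}{\kappa+1}, \tag{3.7}$$

*and*

$$\Theta(\kappa)=1-\frac4{\pi\sqrt\kappa}+O(\kappa^{-3/2})\quad(\kappa\to\infty),\qquad\Theta(\kappa)=\frac{\kappa-1}\pi+O\big((\kappa-1)^2\big)\quad(\kappa\to1).$$

Proof. Since $\sqrt{1-q^2}=2\sqrt\kappa/(\kappa+1)$, parts (a) and (b) of Lemma 3.2 give (3.7), and hence the first expansion. The opening assertion follows from Lemma 3.3. As $\varrho=O(\theta)$, parts (a) and (c) give $\sigma(\theta)=\pi\theta/2+O(\theta^2)$, and hence the second expansion. ∎

Remark 3.1. For example, $0.873<\Theta(100)<0.876$. We conjecture that $\sigma(\theta)=\sin(\pi\theta/2)$, so that $\Theta(\kappa)$ equals the lower bound $\frac2\pi\arcsin q$ in (3.7). We have not proved this, and nothing below depends on it.

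## 4. LEMMAS ON THE DECREASE IN ONE ROUND

**Lemma 4.1.** *Let $\Theta(\kappa)<\theta<1$ and $\beta>0$. There is $c=c(\kappa,\theta,\beta)\in(0,1)$ with the following property. If $f\in\mathcal F_\kappa$ and the steps $0,\dots,s-1$ of a $\beta$-monotone process form a round, then*

$$f(x_s)-f(\hat x)\le(1-cs^{-\theta})\,(f(x_0)-f(\hat x)).$$

Proof. Put $\Delta=f(x_0)-f(x_s)$. For $0\le k\le s$ let $e_k=r(x_k)[g_{k-1}\cup g_k]$, where $g_{-1}$ and $g_s$ are taken to be empty. By (2.3) and the Lipschitz property of $r$,

$$\sum_{k=0}^s\|e_k\|^2+\sum_{k=0}^{s-1}\|c_k\|^2\le C\Delta. \tag{4.1}$$

Let $x(t)$ and $z(t)$ interpolate $x_k$ and $r(x_k)-e_k$ linearly between the integers, and let them be constant on either side of $[0,s]$. On $[k,k+1]$, the coordinate $z_i$ vanishes if $i\in g_k$, and the coordinate $x_i$ is constant if $i\notin g_k$. So Lemma 3.1 applies to each coordinate. Integrating over $Z$ gives

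$$\sigma(\theta)\|x\|_\theta\le\|x-z\|_\theta. \tag{4.2}$$

Put $v(t)=r(x(t))-z(t)$. On $[k,k+1]$, both the norm and the Lipschitz constant of $v$ are at most $C(\|e_k\|+\|e_{k+1}\|+\|c_k\|)$. Subtracting two unit ramps multiplied by $v(0)$ and $v(s)$ leaves a function supported in $[0,s]$. Since $|\omega|^{1+\theta}\le1+\omega^2$, (4.1) gives $\|v\|_\theta^2\le C\Delta$.

By (2.1) and the first expression in (2.4),

$$\|x-z\|_\theta\le q\|x\|_\theta+\|v\|_\theta.$$

As $\sigma(\theta)>q$, comparison with (4.2) shows that $\|x\|_\theta^2\le C\Delta$, and then that $\|z\|_\theta^2\le C\Delta$.

The steps form a round, so each $z_i$ vanishes at some point $t_i\in[0,s]$. Schwarz's inequality on the Fourier side gives

$$|z_i(0)|^2=|z_i(0)-z_i(t_i)|^2\le Cs^\theta\|z_i\|_\theta^2.$$

Hence $\|r(x_0)\|^2=\|z(0)+e_0\|^2\le Cs^\theta\Delta$, and (2.2) completes the proof. ∎

The next lemma shows that an approximate trajectory suffices for a lower bound.

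**Lemma 4.2.** *Let $f(x)=\frac12(Ax\mid x)$, where $A$ is symmetric and $\|I-A\|\le q$. Let $w_{k+1}-w_k$ vanish outside $g_k$ for each $k$. Then the exact process with sets $g_k$ and $x_0=w_0$ satisfies, for every $m$,*

$$f(x_0)-f(x_m)\le\frac1{1-q}\sum_{k<m}\left(\|(Aw_k)[g_k]\|^2+\|(Aw_{k+1})[g_k]\|^2\right).$$

Proof. Write $|x|^2=(Ax\mid x)$. Let $P_k$ be the projection onto $L^2(g_k)$ that is orthogonal for this norm. Then $x_{k+1}=(I-P_k)x_k$, and $d_k=w_k-x_k$ satisfies

$$d_{k+1}=(I-P_k)d_k+P_kw_{k+1}.$$

The two terms are orthogonal and $d_0=0$, so $\sum|P_kd_k|^2\le\sum|P_kw_{k+1}|^2$. Consequently

$$f(x_0)-f(x_m)=\tfrac12\sum|P_kx_k|^2\le\sum\left(|P_kw_k|^2+|P_kw_{k+1}|^2\right).$$

Finally, $|P_kw|^2\le\|(Aw)[g_k]\|^2/(1-q)$ for every $w$. ∎

Below the critical exponent, some admissible pair satisfies $\|y-z\|_\theta<q\|y\|_\theta$. We now turn this inequality between integrals into an inequality at every frequency.

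**Lemma 4.3.** *Let $0<\theta<\Theta(\kappa)$. There is a countable family $(y_p,z_p,\ell_p,\alpha_p)_{p\in P}$ with the following properties, where $u_p=y_p-z_p$.*

(i) *The pairs $(y_p,z_p)$ come from a finite list of admissible pairs supported in $(0,1)$. The numbers $\ell_p$ are terms of a sequence $e^{-j\eta}$, $j\ge0$, with $\eta>0$, each term occurring a bounded number of times. Moreover $0<\alpha_p\le C\ell_p^\theta$.*

(ii) *The indices form couples. The members of a couple have the same $\ell_p$ and $\alpha_p$, and their pairs are mirror images under $t\mapsto1-t$.*

(iii) *For every $|\omega|\ge1$,*

$$\sum_p\alpha_p\ell_p^2|\hat u_p(\omega\ell_p)|^2<q^2\sum_p\alpha_p\ell_p^2|\hat y_p(\omega\ell_p)|^2.$$

Proof. For an admissible pair $(y,z)$, with $u=y-z$, put

$$\Psi(v)=e^{2v}\left(q^2|\hat y(e^v)|^2-|\hat u(e^v)|^2\right).$$

This function is continuous and $O(e^{-2|v|})$. For $0\le\tau<1$,

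$$\int\Psi(v)e^{\tau v}dv=\pi\left(q^2\|y\|_\tau^2-\|u\|_\tau^2\right). \tag{4.3}$$

We first find a pair whose function $\Psi_0$ satisfies

$$\inf_{\lambda\ge0}\int_{-\infty}^\lambda\Psi_0(v)\,dv>0. \tag{4.4}$$

Let $y$ be the indicator of $[\frac14,\frac34]$ mollified at a scale $d$. Let $u$ be $y$ multiplied by cut-off functions of width $O(d)$, equal to $1$ near the two components of $\operatorname{supp}y'$. Put $z=y-u$. Then $u$ is a sum of two fixed functions, translated and contracted by the factor $d$. So

$$\int_0^\Omega|\hat u|^2\omega\,d\omega\le C_0\min(1,d^2\Omega^2).$$

As $d\to0$, the integral $\int_0^\Omega|\hat y|^2\omega\,d\omega$ converges locally uniformly to an increasing unbounded function $I(\Omega)$ with $I(1)>0$. Choose $\Omega_0>1$ with $q^2I(\Omega_0)>C_0+1$, and then take $d$ small. Treating $e^\lambda\le\Omega_0$ and $e^\lambda>\Omega_0$ separately, we obtain (4.4).

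For this pair, (4.3) is positive near $\tau=0$. For each $\tau\in(0,\theta]$, Theorem 3.1 supplies a pair for which (4.3) is positive, and an affine change of variable puts its support in $(0,1)$. By compactness there are finitely many pairs, with functions $\Psi_0,\dots,\Psi_N$, and a continuous partition of unity $\chi_0,\dots,\chi_N$ on $[0,\theta]$, such that $\chi_0(0)=1$ and

$$\sum_\nu\chi_\nu(\tau)\int\Psi_\nu(v)e^{\tau v}dv>0\qquad(0\le\tau\le\theta). \tag{4.5}$$

For $\eta>0$ put

$$\tau_j=\min(\theta,j\eta^2),\qquad W_j=\exp\Big(-\eta\sum_{i<j}\tau_i\Big).$$

To the index $p=(\nu,j)$ assign the $\nu$-th pair, $\ell_p=e^{-j\eta}$ and $\alpha_p=\eta W_j\chi_\nu(\tau_j)$. Discard the indices of weight zero. Then (i) holds, with $C$ depending on $\eta$. With $|\omega|=e^\lambda$, property (iii) reads

$$\sum_\nu\sum_{j\ge0}\eta W_j\chi_\nu(\tau_j)\Psi_\nu(\lambda-j\eta)>0\qquad(\lambda\ge0). \tag{4.6}$$

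Suppose that (4.6) fails at points $\lambda=\lambda(\eta)$ along a sequence $\eta\to0$. Put $j_0=\lfloor\lambda/\eta\rfloor$. We may assume that $\tau_{j_0}\to\tau$ and $\lambda\to\lambda_*\in[0,\infty]$. Divide the sum by $W_{j_0}$. Since $W_j/W_{j_0}\le e^{\theta\eta|j-j_0|}$, dominated convergence shows that the resulting Riemann sums tend to

$$\sum_\nu\chi_\nu(\tau)\int_{-\infty}^{\lambda_*}\Psi_\nu(v)e^{\tau v}dv.$$

If $\lambda_*=\infty$, this is positive by (4.5). If $\lambda_*<\infty$, then $\tau=0$ and it is positive by (4.4). This contradiction proves (4.6) for small $\eta$.

Adjoining the mirror images gives (ii) and doubles both sides of (iii). ∎

For this family, define $1$-periodic functions by the following formulas on $[0,1]$:

$$X_p(t)=\sqrt{\alpha_p}\,\big(y_p(t/\ell_p)-\ell_p\hat u_p(0)\big),\qquad R_p(t)=\sqrt{\alpha_p}\,z_p(t/\ell_p),\qquad U_p=X_p-R_p. \tag{4.7}$$

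Then $R_pX_p'=0$. Let $\xi_m,\upsilon_m\in\ell^2(P)$ be the vectors of $m$-th Fourier coefficients of the $X_p$ and the $U_p$. We have

$$\upsilon_0=0,\qquad\|\upsilon_m\|\le q\|\xi_m\|,\qquad\xi_1\ne0. \tag{4.8}$$

By (ii), each couple contributes a real number to $(\upsilon_m\mid\xi_m)$. By (i), for $0<h\le1$,

$$\sum_p\alpha_p\ell_p\min(1,h^2/\ell_p^2)\le Ch^{1+\theta}. \tag{4.9}$$

Remark 4.1. Let $(\upsilon\mid\xi)$ be real and $\|\upsilon\|\le q\|\xi\|+d$, where $d\ge0$. Then some Hermitian operator $K$ with $\|K\|\le q$ satisfies $\|K\xi-\upsilon\|\le d$. If either vector vanishes, take $K=0$. Otherwise take a reflection interchanging $\xi/\|\xi\|$ and $\upsilon/\|\upsilon\|$, multiplied by $\min(q,\|\upsilon\|/\|\xi\|)$.

## 5. FREELY ORDERED RELAXATION METHOD

We call a process *freely ordered* if it can be divided into consecutive rounds, of lengths $s_1,s_2,\dots$. For finite $Z$ this means that each index is treated infinitely often, as in [11].

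**Theorem 5.1.** *Let $\kappa>1$ and $0<\theta<1$.*

(a) *Let $\theta>\Theta(\kappa)$ and $f\in\mathcal F_\kappa$. Every $\beta$-monotone freely ordered process satisfies*

$$f(x_k)-f(\hat x)\le\exp\Big(-c\sum_{i\le j}s_i^{-\theta}\Big)\,(f(x_0)-f(\hat x))\quad\text{for }k\ge s_1+\dots+s_j,$$

*where $c=c(\kappa,\theta,\beta)>0$. In particular, $x_k\to\hat x$ in norm if the series $\sum s_j^{-\theta}$ diverges.*

(b) *Let $\theta<\Theta(\kappa)$. There are a separable non-atomic space $L^2(Z)$ and a quadratic function $f\in\mathcal F_\kappa$ on it with the following property. Whenever the positive integers $s_j$ satisfy $\sum s_j^{-\theta}<\infty$, some exact freely ordered process has $j$-th round of length $s_j$ for all large $j$, and yet $\inf_k\|x_k-\hat x\|>0$.*

Proof. Part (a) follows from Lemma 4.1 and (2.2).

For (b), take the family of Lemma 4.3. Let $Z=P\times(\mathbf R/\mathbf Z)$, with the product of counting measure and Lebesgue measure. Define closed curves in $L^2(Z)$ by

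$$X(t)(p,\tau)=X_p(t-\tau),\qquad R(t)(p,\tau)=R_p(t-\tau),\qquad U=X-R. \tag{5.1}$$

Fourier expansion in $\tau$ splits the complexified space into orthogonal copies of $\ell^2(P)$. By (4.8) and Remark 4.1, there are Hermitian operators $K_m$ with $\|K_m\|\le q$ and $K_m\xi_m=\upsilon_m$. Choose them with $K_0=0$ and $K_{-m}=\overline{K_m}$. Their direct sum $K$ is real and symmetric, and $KX(t)=U(t)$. With $A=I-K$ we have

$$AX(t)=R(t)\quad\text{for all }t.$$

The function $f(x)=\frac12(Ax\mid x)$ belongs to $\mathcal F_\kappa$, with $\hat x=0$ and $f(X(0))>0$.

Traverse the curve in $s$ steps $w_k=X(kh)$, where $h=1/s$. Let $g_k$ be the set of $(p,\tau)$ for which $R_p(\cdot-\tau)$ has a zero in $[kh,(k+1)h]$. These $s$ sets cover $Z$. Since $R_pX_p'=0$, the difference $w_{k+1}-w_k$ vanishes outside $g_k$.

Let $t$ be either end of $[kh,(k+1)h]$. The contribution of an index $p$ to $\|R(t)[g_k]\|^2$ is at most $\int_0^1R_p^2\le C\alpha_p\ell_p$. By the definition of $g_k$, it is also at most $h^2\int_0^1R_p'^2\le C\alpha_ph^2/\ell_p$. So (4.9) gives

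$$\|(Aw_k)[g_k]\|^2+\|(Aw_{k+1})[g_k]\|^2\le Cs^{-1-\theta}.$$

Now traverse the curve repeatedly, using $\max(s_j,S)$ steps the $j$-th time. By Lemma 4.2, the exact process starting at $X(0)$ has total decrease at most $C\sum_j\max(s_j,S)^{-\theta}$. For large $S$ this is less than $\frac12f(X(0))$, so $f(x_k)\ge\frac12f(X(0))$ for all $k$. Since $s_j\to\infty$, only finitely many of the lengths have been changed. ∎

Remark 5.1. For $s_j$ of order $j^\gamma$, the threshold is $\gamma=1/\Theta(\kappa)$. The theorem does not decide the case of equality.

## 6. ALMOST CYCLIC RELAXATION METHOD

A process is *$s$-almost cyclic* if any $s$ consecutive steps form a round.

**Theorem 6.1.** *Let $\kappa>1$ and $0<\theta<1$.*

(a) *Let $\theta>\Theta(\kappa)$ and $f\in\mathcal F_\kappa$. Every $\beta$-monotone $s$-almost cyclic process satisfies*

$$f(x_{js})-f(\hat x)\le(1-cs^{-\theta})^j\,(f(x_0)-f(\hat x)),\qquad j\ge0,$$

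*where $c=c(\kappa,\theta,\beta)>0$.*

(b) *Let $\theta<\Theta(\kappa)$. For every sufficiently large $s$ there are $n\le s$, a quadratic function $f\in\mathcal F_\kappa$ on $\mathbf E^n$, an $s$-periodic order containing all indices, and a vector $x_0\ne\hat x$, such that the point Gauss–Seidel method satisfies*

$$f(x_{js})-f(\hat x)\ge(1-s^{-\theta})^j\,(f(x_0)-f(\hat x)),\qquad j\ge0.$$

Proof. Part (a) is Lemma 4.1 applied repeatedly.

For (b), choose $\theta'\in(\theta,\Theta(\kappa))$ and $\varepsilon>0$ with

$$\frac{\theta'-2\varepsilon}{1+2\varepsilon}>\theta. \tag{6.1}$$

Use Lemma 4.3 and the functions (4.7) for the exponent $\theta'$. Put $S=\lfloor s^{1/(1+2\varepsilon)}\rfloor$ and $M=\lceil S^\varepsilon\rceil$.

*The matrix.* Retain the $O(\log S)$ indices $p$ with $\ell_p\ge1/S$. For each of them put $m_p=\lceil M/\ell_p\rceil$ and $n_p=2m_p+1$. Let $Z$ consist of the points $(p,i/n_p)$, $0\le i<n_p$, each of mass $1/n_p$. Rescaling the coordinates identifies $L^2(Z)$ with $\mathbf E^n$. Define $X,R,U$ on this finite set by (5.1).

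The pairs $(y_p,z_p)$ come from a finite list of smooth functions. So for every $N$, the absolute values of the Fourier coefficients of $X_p$ and $U_p$ with $|m|>m_p$ have sum at most $C_N\sqrt{\alpha_p}M^{-N}$. Take $N\ge1/\varepsilon$. Deleting these coefficients then changes $X(t)$ and $U(t)$ by $O(1/S)$ in norm.

The functions $e^{-2\pi im\tau}$, $|m|\le m_p$, form an orthonormal basis on the $p$-th grid. The complexified space therefore splits into orthogonal subspaces indexed by $m$. The truncated curves have coefficients $\xi_m^S,\upsilon_m^S$, obtained from $\xi_m,\upsilon_m$ by deleting the entries with $\ell_p<1/S$ or $m_p<|m|$.

Put $d_m=\|\xi_m-\xi_m^S\|$. By (4.9) and the estimate just made,

$$\sum_md_m^2\le CS^{-1-\theta'}.$$

Couples are deleted together, so $(\upsilon_m^S\mid\xi_m^S)$ is real. By (4.8), $\|\upsilon_m^S\|\le q\|\xi_m^S\|+d_m$. Applying Remark 4.1 as in the preceding proof, we obtain a real symmetric matrix $A$ with $\|I-A\|\le q$ and

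$$\|AX(t)-R(t)\|^2\le CS^{-1-\theta'}\quad\text{for all }t. \tag{6.2}$$

Put $f(x)=\frac12(Ax\mid x)$. Since $\|\xi_1^S\|\to\|\xi_1\|>0$, we have $f(X(0))\ge c$ for large $S$.

*The order.* For $0\le k<S$, let $G_k$ be the set of coordinates of $X$ that are not constant on $[k/S,(k+1)/S]$. These sets cover $Z$. For a given $p$, the points of $G_k$ lie in an arc of length $\ell_p+1/S\le2\ell_p$. So there are at most $CM$ of them, with total mass at most $C\ell_p$. In particular, $G_k$ has at most $b=CM\log S$ elements.

Each coordinate of $R$ belonging to $G_k$ has a zero in $[k/S,(k+1)/S]$. Moreover $|X_p'|+|R_p'|\le C\sqrt{\alpha_p}/\ell_p$. Hence (4.9) gives

$$\left\|X\big(\tfrac{k+1}S\big)-X\big(\tfrac kS\big)\right\|^2+\left\|R\big(\tfrac kS\big)[G_k]\right\|^2\le CS^{-1-\theta'}. \tag{6.3}$$

Pass from $X(k/S)$ to $X((k+1)/S)$ by changing the coordinates in $G_k$ one at a time. By (6.2) and (6.3), every vector $w$ on the way satisfies $\|(Aw)[G_k]\|^2\le CS^{-1-\theta'}$. Doing this for all $k$, we obtain a round of at most $bS$ single-coordinate steps.

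Let $T$ be the Gauss–Seidel operator of this round, and $|T|$ its norm for the scalar product $(Ax\mid x')$. Lemma 4.2 gives

$$|T|^2\ge1-CbS^{-\theta'}.$$

Follow the round by the same steps in reverse order. Each step is an orthogonal projection for this scalar product, so the resulting operator is $T^*T$. It has the eigenvalue $|T|^2$.

For large $s$ we have $2bS\le s$. Repeat the last step, which changes nothing, until the length is exactly $s$, and continue periodically. Let $x_0$ be an eigenvector for $|T|^2$. Each period then multiplies $f$ by

$$|T|^4\ge1-CbS^{-\theta'}\ge1-s^{-\theta},$$

where the last inequality holds for large $s$ by (6.1). ∎

Remark 6.1. Fix $\kappa>1$ and $0<\beta\le(1-q)/10$. Let $N(s)$ be the worst-case number of steps needed to halve $f-f(\hat x)$, taken over all dimensions, all $f\in\mathcal F_\kappa$ and all $\beta$-monotone $s$-almost cyclic processes. Theorem 6.1 gives

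$$\lim_{s\to\infty}\frac{\log N(s)}{\log s}=1+\Theta(\kappa).$$

The limit is the same if only the point Gauss–Seidel method is allowed.

## References

[1] *Beck, A., Tetruashvili, L.:* On the convergence of block coordinate descent type methods. SIAM J. Optim., *23* (2013), 2037–2060.

[2] *Bertoin, J.:* Lévy processes. Cambridge University Press, 1996.

[3] *Griebel, M., Oswald, P.:* On the abstract theory of additive and multiplicative Schwarz algorithms. Numer. Math., *70* (1995), 163–180.

[4] *Güntürk, C. S., Thao, N. T.:* Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. Preprint.

[5] *Helson, H., Szegő, G.:* A problem in prediction theory. Ann. Mat. Pura Appl., *51* (1960), 107–138.

[6] *Hong, M., Wang, X., Razaviyayn, M., Luo, Z.-Q.:* Iteration complexity analysis of block coordinate descent methods. Math. Program., *163* (2017), 85–114.

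[7] *Kamri, Y., Glineur, F., Hendrickx, J. M., Necoara, I.:* On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675.

[8] *Kato, T.:* Schrödinger operators with singular potentials. Israel J. Math., *13* (1972), 135–148.

[9] *Kirchheim, B., Kopecká, E., Müller, S.:* Do projections stay close together? J. Math. Anal. Appl., *350* (2009), 859–871.

[10] *Kopecká, E., Paszkiewicz, A.:* Strange products of projections. Israel J. Math., *219* (2017), 271–286.

[11] *Křížek, M.:* On the convergence of modified relaxation methods for extremum problems. Aplikace matematiky, *20* (1975), 359–371.

[12] *Luo, Z.-Q., Tseng, P.:* On the convergence of the coordinate descent method for convex differentiable minimization. J. Optim. Theory Appl., *72* (1992), 7–35.

[13] *Megretski, A., Rantzer, A.:* System analysis via integral quadratic constraints. IEEE Trans. Automat. Control, *42* (1997), 819–830.

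[14] *Ostrowski, A. M.:* On the linear iteration procedures for symmetric matrices. Rend. Mat. e Appl. (V), *14* (1955), 140–163.

[15] *Oswald, P.:* On the convergence rate of SOR: a worst case estimate. Computing, *52* (1994), 245–255.

[16] *Sakai, M.:* Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal., *59* (1995), 109–120.

[17] *Schechter, S.:* Relaxation methods for convex problems. SIAM J. Numer. Anal., *5* (1968), 601–612.

## Summary

The paper studies relaxation processes with uniform sufficient decrease, applied to smooth strongly convex functions of fixed condition number $\kappa>1$. The worst-case cost of halving the error under an arbitrary $s$-almost cyclic order is $s^{1+\Theta(\kappa)+o(1)}$ steps, and the point Gauss–Seidel method attains it. In general spaces $L^2$, the number $1/\Theta(\kappa)$ is the critical power of growth of the rounds for convergence of freely ordered processes. The exponent $\Theta(\kappa)$ is characterized by a scalar inequality, enclosed between explicit bounds, and evaluated asymptotically as $\kappa\to1$ and $\kappa\to\infty$. A closed formula for it is conjectured but not proved.
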